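\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\bd}{{\partial\Omega}}

\title{Toward a Simple Convergence Proof for Kernel-Based Solvers of Nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Xu et al.\ for their kernel
solver of nonlinear PDEs. The existing argument combines a Voronoi
decomposition with sampling inequalities quoted from scattered data
approximation. We replace both by one observation: on a unit cube, the error of
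evaluating a function at a nearby sample point can be absorbed into the
left-hand side of the estimate. Rescaling then gives the full rate, for integer
and fractional smoothness, in the interior and on the boundary. The proof uses
no polynomial approximation and no assumption on the shape of Voronoi cells. It
also makes explicit a bound on the number of boundary points that the original
proof uses without stating. We show by example that the stated rate can fail
without this bound, and we prove the rate that holds in its absence.
\end{abstract}

\section{Introduction}
Kernel methods offer a mesh-free way to solve nonlinear partial differential
equations (PDEs) with error guarantees \citep{chen,batlle}. Recently, \citet{xu}
proposed a solver whose trial functions are ordinary kernel interpolants. Among
those with a small mean-square residual at the collocation points, it selects
one of least norm. Their main theorem (Lemma~4.2 there) bounds the error by
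$h^{\min(k,t,\tau)}$. Here $h$ is the fill distance, $k$ and $t$ measure the
smoothness of the interior and boundary residuals, and $\tau$ is the excess
smoothness of the kernel space.

The difficulty is to turn information at finitely many points into a high-order
$L^2$ bound. The original proof first quotes a sampling inequality for
functions with scattered zeros. It then works on each Voronoi cell $T$, with
node $x_T$, using
\begin{equation}\label{eq:cell}
\|v-v(x_T)\|_{L^2(T)}\le Ch^k\|v-v(x_T)\|_{H^k(T)}.
\end{equation}
This step has to be replaced. For a nonconstant affine $v$, the ratio of the two
norms is comparable to the diameter of $T$, while the hypotheses force $k\ge2$.
The most direct repair is to quote a stronger sampling inequality, such as that
of \citet{alt}, and a version for manifolds. That moves the work into results
built on polynomial unisolvence, Bramble--Hilbert estimates and coverings
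adapted to a cone condition.

We show that none of these tools is needed. Our contributions are as follows.
\begin{itemize}
\item \textbf{Method.} We obtain the required sampling inequality directly from
the H\"older continuity of Sobolev functions on one fixed cube. The only results
we quote are textbook facts in which no point set appears.
\item \textbf{Theorem.} We deduce the convergence theorem with the original
exponent, for the whole range of parameters. We drop the assumptions that the
Voronoi cells have bounded aspect ratio and that $h$ is small.
\item \textbf{Boundary count.} The original proof uses that there are
$O(h^{-d})$ interior points and treats the boundary by analogy, which requires
$O(h^{1-d})$ boundary points. The second condition is missing from the printed
statement, and we show that the statement is false without it. Our error bound
covers every point set, so it also gives the rate under the printed hypotheses
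alone.
\end{itemize}

\section{Background}
Consider the boundary value problem
\begin{equation}\label{eq:pde}
\Pcal(u)=f\ \text{ in }\Omega,\qquad \Bcal(u)=g\ \text{ on }\bd,
\end{equation}
where $\Pcal$ and $\Bcal$ are possibly nonlinear differential operators. Let
$\Ucal$ be the reproducing kernel Hilbert space of a kernel $\kappa$. The
collocation set $\Mcal=\Mcal_\Omega\cup\Mcal_\bd$ has $M_\Omega\ge1$ interior
points and $M_\bd\ge1$ boundary points, and $M=M_\Omega+M_\bd$. Put
$V=\operatorname{span}\{\kappa(\cdot,x):x\in\Mcal\}$ and
\[
R(u)=\frac1{M_\Omega}\sum_{x\in\Mcal_\Omega}\big(\Pcal(u)(x)-f(x)\big)^2
+\frac1{M_\bd}\sum_{x\in\Mcal_\bd}\big(\Bcal(u)(x)-g(x)\big)^2 .
\]
The solver of \citet{xu} is
\begin{equation}\label{eq:opt}
\underset{u\in V}{\text{minimize}}\ \ \|u\|_\Ucal
\qquad\text{subject to}\qquad R(u)\le\epsilon .
\end{equation}

Throughout, $\Omega\subset\mathbb R^d$ is a compact smooth domain. We let $D$
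stand for $\Omega$ with the Euclidean distance or for $\bd$ with the geodesic
distance, and $n=\dim D$. The fill distance of $X\subset D$ is
$\sup_{y\in D}\operatorname{dist}(y,X)$. We denote the fill distances of
$\Mcal_\Omega\subset\Omega$ and $\Mcal_\bd\subset\bd$ by $h_\Omega$ and $h_\bd$,
and set $h=\max(h_\Omega,h_\bd)$. Constants hidden in $\lesssim$ and $\asymp$
never depend on the points. Fill distances are bounded by the diameter, so
$h^a\lesssim h^b$ whenever $a\ge b$.

\medskip\noindent\textbf{Sobolev Spaces.}
Cubes are open and parallel to the axes, and $Q=(0,1)^n$. For a cube $q$, an
integer $m\ge0$ and $0<\theta<1$, the usual seminorms are
\[
|v|_{m,q}^2=\sum_{|\nu|=m}\int_q|\partial^\nu v|^2,\qquad
|v|_{m+\theta,q}^2=\sum_{|\nu|=m}\int_q\int_q
\frac{|\partial^\nu v(x)-\partial^\nu v(y)|^2}{|x-y|^{n+2\theta}}\,dx\,dy .
\]
We equip $H^\sigma(Q)$ with the standard norm $\|v\|_{L^2(Q)}+|v|_{\sigma,Q}$.
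We use the invariance of Sobolev spaces under smooth changes of coordinates and
two further facts \citep{adams,lions}.
\begin{itemize}
\item \emph{Embedding.} If $\sigma>n/2$, then $H^\sigma(D)$ embeds continuously
in $C^0(D)$, and there are $A,\gamma>0$ such that
\begin{equation}\label{eq:holder}
|v(x)-v(y)|\le A|x-y|^\gamma\big(\|v\|_{L^2(Q)}+|v|_{\sigma,Q}\big)
\qquad(v\in H^\sigma(Q),\ x,y\in Q).
\end{equation}
Such functions are identified with their continuous representatives.
\item \emph{Interpolation.} If $0\le s<\sigma$ and $v\in H^\sigma(\Omega)$, then
\begin{equation}\label{eq:interp}
\|v\|_{H^s(\Omega)}\lesssim
\|v\|_{L^2(\Omega)}^{1-s/\sigma}\,\|v\|_{H^\sigma(\Omega)}^{s/\sigma}.
\end{equation}
\end{itemize}

\section{Our Approach}\label{sec:approach}
Instead of cells that hold one point each, we use cubes whose side is a large
fixed multiple of the fill distance. On such a cube the points are dense enough
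for H\"older continuity, with any exponent, to close the estimate. The high
order then comes entirely from the scaling of the seminorm. The resulting
inequality is known (see Section~\ref{sec:related}), and what we add is its
short proof.

\begin{lemma}\label{lem:sampling}
Let $\sigma>n/2$ be real, and let $X\subset D$ be a nonempty finite set with
fill distance $h_X$. For all $v\in H^\sigma(D)$,
\[
\|v\|_{L^2(D)}^2\lesssim
h_X^{\,n}\sum_{x\in X}v(x)^2+h_X^{2\sigma}\|v\|_{H^\sigma(D)}^2,
\]
with a constant that depends only on $D$ and $\sigma$.
\end{lemma}

\begin{proof}
\textbf{Absorption.} Fix $\delta\in(0,1)$ with
$A(\sqrt n\,\delta)^\gamma\le\frac12$. Suppose that a finite set $Y\subset Q$
meets every subcube of side $\delta$. Each $x\in Q$ is then within
$\sqrt n\,\delta$ of $Y$, so \eqref{eq:holder} gives, for $v\in H^\sigma(Q)$,
\[
|v(x)|\le\max_Y|v|+\tfrac12\|v\|_{L^2(Q)}+\tfrac12|v|_{\sigma,Q}.
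\]
Take the $L^2(Q)$ norm and move the middle term to the left:
\begin{equation}\label{eq:unit}
\|v\|_{L^2(Q)}\le2\max_Y|v|+|v|_{\sigma,Q}.
\end{equation}

\textbf{Scaling.} Suppose now that $Y$ meets every subcube of side $\delta/N$,
for an integer $N\ge1$. Cut $Q$ into $N^n$ cubes $q$ of side $1/N$. Dilating $q$
to unit size multiplies $\|v\|^2_{L^2(q)}$ by $N^n$ and $|v|^2_{\sigma,q}$ by
$N^{n-2\sigma}$. Apply the square of \eqref{eq:unit} to each dilated cube and
add. Since $\sum_q|v|_{\sigma,q}^2\le|v|_{\sigma,Q}^2$, we get
\begin{equation}\label{eq:scaled}
\|v\|_{L^2(Q)}^2\le8N^{-n}\sum_{y\in Y}v(y)^2+2N^{-2\sigma}|v|_{\sigma,Q}^2 .
\end{equation}

\textbf{Coordinates.} As a compact smooth manifold, possibly with boundary, $D$
is covered by the images of finitely many smooth embeddings
$\Phi:\overline Q\to D$. Let $L$ bound the differentials of their inverses, and
put $N=\lfloor\delta/(3Lh_X)\rfloor$. If $N=0$, then $h_X$ is bounded below and
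the lemma is trivial. Otherwise $1/N\lesssim h_X$.

Let $q\subset Q$ be a cube of side $\delta/N\ge3Lh_X$ with center $c$. A segment
or geodesic of length at most $h_X$ joins $\Phi(c)$ to a point of $X$. It stays
in $\Phi(q)$, since otherwise its initial part would pull back to a path of
length at most $Lh_X$ from $c$ to $\partial q$. Hence $Y=Q\cap\Phi^{-1}(X)$
meets every such $q$. Apply \eqref{eq:scaled} to $v\circ\Phi$ and sum over the
maps $\Phi$.
\end{proof}

\section{Convergence Analysis}
We work under Assumption~4.1 of \citet{xu}, which we restate.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(C1)] $\Omega\subset\mathbb R^d$, $d>1$, is a compact domain with smooth
connected boundary.
\item[(C2)] There are integers $k>d/2$ and $t>(d-1)/2$ and real numbers $s,l$
such that, for each $r>0$ and some $C(r)$,
\begin{gather}
\|u_1-u_2\|_{H^l(\Omega)}\le C(r)\big(\|\Pcal(u_1)-\Pcal(u_2)\|_{L^2(\Omega)}
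+\|\Bcal(u_1)-\Bcal(u_2)\|_{L^2(\bd)}\big),\label{eq:inverse}\\
\|\Pcal(u_1)-\Pcal(u_2)\|_{H^k(\Omega)}+\|\Bcal(u_1)-\Bcal(u_2)\|_{H^t(\bd)}
\le C(r)\|u_1-u_2\|_{H^s(\Omega)}.\label{eq:forward}
\end{gather}
Here $u_1,u_2$ are any functions of norm less than $r$, in $H^l(\Omega)$ for
\eqref{eq:inverse} and in $H^s(\Omega)$ for \eqref{eq:forward}.
\item[(C3)] $\Ucal$ embeds continuously in $H^{s+\tau}(\Omega)$ for some
$\tau>0$.
\end{itemize}
\end{assumption}

Condition (C2) forces $l\le s$ and $s\ge d/2$. The original proof also relies on
such relations, and for completeness we verify them in
Appendix~\ref{app:exponents}.

\begin{lemma}[Main result]\label{lem:main}
Suppose Assumption~\ref{ass} holds and $u^*\in\Ucal$ is the strong solution of
\eqref{eq:pde}. Let $\epsilon=C_0h^{2\tau}$, where $C_0$ is a sufficiently large
constant independent of $\Mcal$. For every collocation set, \eqref{eq:opt} has a
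minimizer, and every minimizer $u^\dagger$ satisfies
\begin{equation}\label{eq:general}
\|u^\dagger-u^*\|_{H^l(\Omega)}\le
C\big(h^{\min(k,t)}+\sqrt\Lambda\,h^\tau\big)\|u^*\|_\Ucal,\qquad
\Lambda=\max\big(M_\Omega h_\Omega^d,\ M_\bd h_\bd^{d-1}\big).
\end{equation}
In particular, suppose that $h\le C_1M^{-1/d}$.
\begin{itemize}
\item[(i)] If likewise $h_\bd\le C_2M_\bd^{-1/(d-1)}$, then
\begin{equation}\label{eq:rate}
\|u^\dagger-u^*\|_{H^l(\Omega)}\le Ch^\rho\|u^*\|_\Ucal,\qquad
\rho=\min(k,t,\tau).
\end{equation}
\item[(ii)] With no further condition, \eqref{eq:rate} holds with exponent
$\min(k,t,\tau-\frac12)$. This equals $\rho$ when $\tau\ge\min(k,t)+\frac12$.
\end{itemize}
The constants $C$ do not depend on $\Mcal$, $h$ or $u^\dagger$.
\end{lemma}

Part (i) is the theorem of \citet{xu}, with its boundary count written out and
its Voronoi hypothesis removed. By comparison of volumes, the count holds
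whenever the boundary points are quasi-uniform, that is, separated by a fixed
multiple of $h_\bd$. As in the original, $C$ may depend on $C_0$ and, through
$C(r)$, on $\|u^*\|_\Ucal$. The same proof covers the penalized form of the
solver, with an explicit weight.

\begin{proposition}\label{prop:soft}
In the setting of Lemma~\ref{lem:main}, the function
$\|u\|_\Ucal^2+h^{-2\tau}R(u)$ attains its minimum on $V$. Every minimizer
satisfies \eqref{eq:general}, and hence (i) and (ii).
\end{proposition}

The proofs are in Appendices~\ref{app:main} and~\ref{app:soft}.

\section{Related Work}\label{sec:related}
\citet{chen} introduced minimum-norm kernel collocation for general nonlinear
PDEs. \citet{batlle} obtained rates for it by combining PDE stability, a
sampling inequality and the minimum-norm property. \citet{xu} adapted this plan
to \eqref{eq:opt}, using the interpolant of $u^*$ as a feasible point. We keep
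both the plan and the feasible point. A Voronoi argument of the same kind
appears in later work on tensor Gaussian processes (arXiv:2510.13772).
\citet{bacchetta} prove convergence of the scheme of \citet{chen} in the kernel
norm, without rates. For linear problems, sampling inequalities with a discrete
$\ell^2$ term are an established tool in least-squares collocation
\citep{corrigan,cheung}.

On domains, Lemma~\ref{lem:sampling} is contained in Theorem~4.1 of \citet{alt},
which extends results of \citet{nww}, \citet{wr} and \citet{madych}. Versions
for manifolds are obtained by applying the Euclidean theorem in coordinates; see
\citet[Lemma~4.2]{hnw} and \citet{fischer}. Our last step follows that practice,
and rescaling and summing a local estimate goes back at least to \citet{duchon}.
The difference lies in the local estimate. The usual proof approximates $v$ by a
polynomial, bounds the remainder by a Bramble--Hilbert lemma, and shows that the
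samples control the polynomial uniformly over all point configurations. The two
lines leading to \eqref{eq:unit} replace these three steps. The classical
theorems do cover rougher domains and more norms, which the present problem does
not require.

Absorbing a small oscillation is a familiar idea in the sampling of band-limited
functions \citep{fg}. The closest arguments we know are the Poincar\'e-type
inequalities of \citet{pesenson} for separated point sets on manifolds (see also
\citealp[Lemma~5.4]{ffp}) and the Besov-space sampling theorem of \citet{jn}.
Pesenson expands the function around every node, sums over a cover of bounded
multiplicity, and removes the intermediate derivatives by elliptic regularity
and interpolation. By absorbing on the unit cube before rescaling, we have no
intermediate derivatives to track. We also need no separation, and boundaries
and fractional orders need no extra argument.

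\section{An Example with Clustered Boundary Points}
A bounded aspect ratio still allows the points to accumulate geometrically at
one place on the boundary. Such a cluster dominates the boundary average in $R$
and weakens the constraint everywhere else. This is why case (i) of
Lemma~\ref{lem:main} needs its boundary count.

\begin{proposition}\label{prop:example}
Let $\Omega$ be the closed unit disc and $\Ucal=H^5(\Omega)$. The problem
$\Delta u=0$, $u|_\bd=1$ satisfies Assumption~\ref{ass} with $k=t=2$, $s=4$,
$l=0$ and $\tau=1$, so that $\rho=1$. There is a sequence of collocation sets
with $h\asymp M^{-1/2}\to0$ and with Voronoi cells of uniformly bounded aspect
ratio for which the following holds. For every sufficiently large $C_0$ and all
small $h$, each minimizer of \eqref{eq:opt} with $\epsilon=C_0h^2$ satisfies
$\|u^\dagger-u^*\|_{L^2(\Omega)}\ge\sqrt h$.
\end{proposition}

Thus the exponent in case (ii) is attained. The construction is in
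Appendix~\ref{app:example} and plays no part in the convergence proof.

\section{Conclusion}
The convergence rate of the solver of \citet{xu} follows from H\"older
continuity on one cube, a dilation and an orthogonal projection. The collocation
points enter the error bound only through their fill distances and their
numbers, counted separately in the interior and on the boundary.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
\textbf{Step 1: existence.} Let $\Pi$ be the orthogonal projection of $\Ucal$
onto $V$. For $v\in\Ucal$, the error $e=v-\Pi v$ is orthogonal to
$\kappa(\cdot,x)$ for each $x\in\Mcal$, so it vanishes on $\Mcal$. By (C3),
$\|e\|_{H^{s+\tau}(\Omega)}\lesssim\|v\|_\Ucal$. Lemma~\ref{lem:sampling} with
$\sigma=s+\tau>d/2$ gives $\|e\|_{L^2(\Omega)}\lesssim h^{s+\tau}\|v\|_\Ucal$,
and then \eqref{eq:interp} gives
\begin{equation}\label{eq:proj}
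\|v-\Pi v\|_{H^s(\Omega)}\lesssim h^\tau\|v\|_\Ucal .
\end{equation}
An average is at most a maximum, and $\|\Pi u^*\|_\Ucal\le\|u^*\|_\Ucal$. Hence
the embedding into $C^0$, \eqref{eq:forward} and \eqref{eq:proj} yield
\begin{equation}\label{eq:feasible}
R(\Pi u^*)\le\|\Pcal(\Pi u^*)-\Pcal(u^*)\|^2_{C^0(\Omega)}
+\|\Bcal(\Pi u^*)-\Bcal(u^*)\|^2_{C^0(\bd)}\le Kh^{2\tau}\|u^*\|_\Ucal^2,
\end{equation}
with $K$ independent of $\Mcal$. So $\Pi u^*$ is feasible once
$C_0\ge K\|u^*\|_\Ucal^2$. The same embedding and \eqref{eq:forward} show that
$R$ is continuous on the finite-dimensional space $V$. The feasible set is
therefore closed and nonempty, and has an element of least norm. Every such
element satisfies $\|u^\dagger\|_\Ucal\le\|\Pi u^*\|_\Ucal\le\|u^*\|_\Ucal$. If
$u^*=0$, then $u^\dagger=0$ and we are done. Otherwise $u=u^\dagger$ satisfies
\begin{equation}\label{eq:two}
\|u\|_\Ucal\lesssim\|u^*\|_\Ucal,\qquad R(u)\lesssim h^{2\tau}\|u^*\|_\Ucal^2 .
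\end{equation}

\medskip\noindent\textbf{Step 2: the error.} Let $u\in\Ucal$ satisfy
\eqref{eq:two}. By (C3) and $l\le s$, both $u$ and $u^*$ lie in fixed balls of
$H^s(\Omega)$ and $H^l(\Omega)$. We apply \eqref{eq:inverse}, then
Lemma~\ref{lem:sampling} on $\Omega$ and on $\bd$, and then \eqref{eq:forward}
with (C3):
\begin{align*}
\|u-u^*\|_{H^l(\Omega)}^2
&\lesssim\|\Pcal(u)-f\|_{L^2(\Omega)}^2+\|\Bcal(u)-g\|_{L^2(\bd)}^2\\
&\lesssim\Lambda R(u)+h^{2k}\|\Pcal(u)-f\|_{H^k(\Omega)}^2
+h^{2t}\|\Bcal(u)-g\|_{H^t(\bd)}^2\\
&\lesssim\Lambda R(u)+h^{2\min(k,t)}\|u-u^*\|_\Ucal^2 .
\end{align*}
With \eqref{eq:two}, this proves \eqref{eq:general}. In case (i),
$\Lambda\le\max(C_1^d,C_2^{d-1})$. In case (ii),
$\Lambda\le\max(Mh^d,Mh^{d-1})\lesssim h^{-1}$. \qed

\section{Proof of Proposition~\ref{prop:soft}}\label{app:soft}
The objective is continuous and coercive on $V$, so it attains its minimum.
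Comparing any minimizer $u$ with $\Pi u^*$ and using \eqref{eq:feasible} gives
\[
\|u\|_\Ucal^2+h^{-2\tau}R(u)\le(1+K)\|u^*\|_\Ucal^2 .
\]
Thus \eqref{eq:two} holds, and Step~2 above applies. \qed

\section{More Results}
\subsection{The Range of the Exponents}\label{app:exponents}
In (C2), take $u_2=0$ and let $u_1$ be a small multiple of a smooth function
$v$. Chaining the two inequalities gives
$\|v\|_{H^l(\Omega)}\lesssim\|v\|_{H^s(\Omega)}$ for all smooth $v$, so
$l\le s$.

Suppose that $s<d/2$. Let $u\ne0$ be smooth and supported in the interior of
$\Omega$, so that $\Bcal(u)=\Bcal(0)$. Fix an interior point $x$ and a function
$\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the origin. The $H^s$ norm
of $\chi_a=\chi((\cdot-x)/a)$ is $O(a^{d/2-\max(s,0)})$, so
$u_a=(1-\chi_a)u$ tends to $u$ in $H^s(\Omega)$ as $a\to0$. Since $u_a$ vanishes
near $x$ and $\Pcal$ is a differential operator, $\Pcal(u_a)(x)=\Pcal(0)(x)$. By
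\eqref{eq:forward} and the embedding into $C^0$, we get
$\Pcal(u)(x)=\Pcal(0)(x)$. As $x$ was arbitrary, \eqref{eq:inverse} gives $u=0$,
a contradiction.

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}
\textbf{Step 1: the assumptions.} Here $u^*=1$. Conditions (C1) and (C3) are
clear, and \eqref{eq:forward} follows from the trace theorem. For
\eqref{eq:inverse}, let $u=u_1-u_2$ make the right-hand side finite. By elliptic
regularity, the solution of $\Delta z=u$, $z|_\bd=0$ satisfies
$\|z\|_{H^2(\Omega)}\lesssim\|u\|_{L^2(\Omega)}$. Green's formula
\citep[Chapter~2]{lions} then gives
\[
\|u\|_{L^2(\Omega)}^2=\int_\Omega z\,\Delta u+\int_\bd u\,\partial_{\mathbf n}z
\lesssim\|u\|_{L^2(\Omega)}\big(\|\Delta u\|_{L^2(\Omega)}+\|u\|_{L^2(\bd)}\big).
\]

\medskip\noindent\textbf{Step 2: the points.} Let $p=(1,0)$, let $N$ be a large
integer, and define the $\frac1{10}$-Lipschitz function
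\[
w(x)=\tfrac1{10}\min\big\{N^{-1},\ \max(|x-p|,\,e^{-N^2})\big\}.
\]
Call a set separated if $|x-y|\ge\min(w(x),w(y))$ for any two of its points.
Choose maximal separated sets $\Mcal_\bd\subset\bd$ and
$\Mcal_\Omega\subset I=\{x:1-|x|\ge w(x)\}$. Their union is finite and
separated. By the Lipschitz bound, distinct nodes satisfy
$|x-y|\ge\frac{10}{11}w(x)$.

By maximality, each $y\in\bd$ is within $w(y)$ of $\Mcal_\bd$, and each $y\in I$
is within $w(y)$ of $\Mcal_\Omega$. A point $y\in\Omega\setminus I$ enters $I$
when moved radially inward by $2w(y)$. So every $y\in\Omega$ is within $4w(y)$
of $\Mcal_\Omega$.

If $y$ lies in the Voronoi cell of a node $x$, it follows that
$|y-x|\le4w(y)\le4w(x)+\frac25|y-x|$. Hence the cell lies in the ball of radius
$7w(x)$ about $x$, and by separation it contains the ball of radius $w(x)/3$.
This holds for the diagrams of $\Mcal$ and $\Mcal_\Omega$ in $\Omega$ and of
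$\Mcal_\bd$ in $\bd$, with balls taken relative to $\Omega$ or $\bd$. For an
interior node, the whole Euclidean ball of radius $w(x)/3$ lies in $\Omega$. So
the aspect ratio, that is, the ratio of outer to inner radius about the node, is
uniformly bounded in all three diagrams.

Since $w\asymp w(x)$ on the cell of $x$, we can count the nodes by integration:
\[
M\asymp\int_\Omega w^{-2}\asymp N^2+\int_{e^{-N^2}}^{1/N}\frac{dr}r\asymp N^2,
\qquad
M_\bd\asymp\int_\bd w^{-1}\asymp N+\int_{e^{-N^2}}^{1/N}\frac{dr}r\asymp N^2 .
\]
The covering bounds give $h\lesssim1/N$. Also $h\ge M^{-1/2}$, because $M$ discs
of radius $h$ cover $\Omega$. Thus $h\asymp1/N\asymp M^{-1/2}$.

\medskip\noindent\textbf{Step 3: the lower bound.} The function
$\varphi(x)=1-x_1$ is harmonic, and $0\le\varphi\le|x-p|\le2$ on $\Omega$. By
separation, only $O(N)$ boundary nodes lie farther than $1/N$ from $p$. The mean
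of $\varphi^2$ over $\Mcal_\bd$ is therefore $O(N^{-2}+N/M_\bd)=O(h)$. So
$v=1-\sqrt h\,\varphi$ has $R(v)\lesssim h^2$. The operators are linear, so the
triangle inequality, the embedding into $C^0$ and \eqref{eq:proj} give
\[
R(\Pi v)^{1/2}\le R(v)^{1/2}+C\|\Pi v-v\|_{H^4(\Omega)}\lesssim h .
\]
For large $C_0$, therefore, $\Pi v$ is feasible and
$\|u^\dagger\|_\Ucal\le\|v\|_\Ucal$. In the standard inner product of
$H^5(\Omega)$ we have $\langle u,1\rangle_\Ucal=\int_\Omega u$, and
$\int_\Omega1=\int_\Omega\varphi=\pi$. Hence
\[
2\int_\Omega u^\dagger\le\|u^\dagger\|_\Ucal^2+\pi\le\|v\|_\Ucal^2+\pi
=2\pi-2\pi\sqrt h+h\|\varphi\|_\Ucal^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|u^\dagger-1\|_{L^2(\Omega)}\ge\pi^{-1/2}\int_\Omega(1-u^\dagger)
\ge\sqrt{\pi h}-O(h),
\]
which exceeds $\sqrt h$ for small $h$. \qed

\section{Limitation and Discussion}
Like the original theorem, our results concern global minimizers and do not say
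whether an optimization algorithm finds them. Proposition~\ref{prop:soft} gives
the convergence conclusion of Proposition~4.3 of \citet{xu}. That proposition
also asserts that, for suitable weights, a penalized minimizer solves
\eqref{eq:opt} at the prescribed $\epsilon$. This is a duality statement about a
problem that need not be convex, and we neither use nor claim it.

\end{document}
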